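\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Esq}{E_{\operatorname{sq}}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{\textbf{Undecidability of the exact value of squashed entanglement}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves that no algorithm can decide whether the squashed
entanglement of a finite-dimensional bipartite state equals one or exceeds
one. The same holds for the squashed entanglement of a quantum channel. The
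input is a matrix of algebraic numbers, its dimension is unbounded, and no gap
between the two cases is promised. Thus a quantity that is additive and has a
single-letter formula can still have an undecidable threshold problem. The
proof builds a lower bound on squashed entanglement out of finitely many
entropy inequalities, and shows that the bound is tight precisely when a given
element of a self-similar group is trivial. Whether squashed entanglement can
be approximated to any prescribed accuracy remains open.
\end{abstract}

\section{Introduction}

In classical information theory, a single-letter formula is usually also a
finite optimization problem, because its auxiliary variables come with
cardinality bounds. The intrinsic information of Maurer and Wolf \cite{MW99}
is a good example. It bounds the rate of secret-key agreement by a conditional
mutual information, minimized over all ways of processing the eavesdropper's
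variable. Christandl, Renner, and Wolf showed that the processed variable never
needs a larger alphabet than the original one \cite{CRW03}.

The quantum counterpart of the intrinsic information is the \textit{squashed
entanglement} of Christandl and Winter \cite{CW04}:
\begin{equation}
\Esq(\rho_{AB})\equiv\tfrac12\inf_{\rho_{ABE}}I(A;B|E)
=\tfrac12\inf_{V_{Q\to EF}}\left[H(B|E)+H(B|F)\right].
\label{eq:esq}
\end{equation}
The first infimum is over finite-dimensional extensions of $\rho_{AB}$. The
second is over \textit{squashing isometries} that split a purifying system $Q$
into two finite-dimensional parts. Takeoka, Guha, and Wilde \cite{TGW14}
defined $\Esq(\mathcal N)$ for a channel $\mathcal N$ by maximizing
(\ref{eq:esq}) over the states that one use of $\mathcal N$ can distribute.
They proved that it is additive and that it bounds the two-way assisted
quantum and private capacities, with no regularization. They also pointed out
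that no bound on the dimension of $E$ was available, and that it was unknown
whether the evaluation of (\ref{eq:esq}) is a problem in NP.

Several facts about this problem are now known. Squashed entanglement vanishes
exactly on separable states \cite{BCY11}, so that comparison with zero is
decidable by real quantifier elimination. Huang proved NP-hardness \cite{H14}.
Fawzi and Fawzi gave semidefinite lower bounds \cite{FF22}, and Lami found the
value on antisymmetric states of even dimension \cite{L26}. Ahmed and Smith
showed that the infimum need not be attained in any finite dimension
\cite{AS26} (see also \cite{WCDHW26}). Their result is the closest to ours,
but it leaves room for a different formula that could be evaluated exactly.
Uncomputability has recently been reported for regularized quantities such as
the entanglement cost (see \cite{S26}), where the unbounded parameter is the
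number of copies. Squashed entanglement is additive, and any comparable
difficulty has to be found in the extension of a single copy.

\section{Summary of results}

Logarithms are to base two. Our main result is the following:

\begin{theorem}
\label{thm:main}There is no algorithm that, given a finite-dimensional
bipartite state $\rho$ with algebraic matrix entries and the promise
$\Esq(\rho)\geq1$, decides whether $\Esq(\rho)=1$. The same is true of
$\Esq(\mathcal N)$ for finite-dimensional channels with algebraic Choi
matrices.
\end{theorem}

In particular, the exact threshold problem is not in NP, and this needs no
complexity assumption. The theorem does not say that approximation is
impossible. Its proof consists of the following contributions:

\begin{enumerate}
\item The objective in (\ref{eq:esq}) is symmetric in $E$ and $F$.
Section~\ref{sec:keys} shows how to address them separately, by encrypting data
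with keys that a good squashing isometry must hand entirely to one side. The
errors are \textit{linear} in a penalty, so that a finite penalty weight gives
exact statements.

\item Section~\ref{sec:apart} gives a four-dimensional gadget that forces two
keys to go to opposite sides.

\item Section~\ref{sec:groups} associates a state and a lower bound on its
squashed entanglement to each element of a self-similar group. The bound is
tight if and only if the element is trivial.

\item Section~\ref{sec:channels} normalizes the bound to one and passes to
channels.
\end{enumerate}

The undecidable problem that we start from is due to Bartholdi and Mitrofanov
\cite{BM20}. Word problems have been encoded in quantum correlations by
Slofstra \cite{Sl19} and in conditional information inequalities by Li
\cite{Li23}. Undecidability without a promised gap also occurs for ground-state
energy densities \cite{CPW15}. Our comparison of a gain with a local penalty is
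modeled on \.{Z}uk's criterion for property (T) \cite{Z03}, and our use of sums
of keys is in the spirit of the entropy inequalities of \cite{KV83}.

\section{Properties of squashing isometries}
\label{sec:keys}

\subsection{Tests}

Fix a pure state $\psi_{Q'Q}$ and let $V_{Q\to EF}$ be any squashing isometry.
The letter $W$ stands for either $E$ or $F$, and $\sum_W$ runs over both.

\begin{definition}
A test is an isometry $Q'\to YY^c$. Its value is
\begin{equation}
\mathsf T\equiv\sum_WH(Y|W)=I(Y;Y^c|E)=I(Y;Y^c|F)\geq0.\label{eq:test}
\end{equation}
\end{definition}

\begin{lemma}
\label{lem:tests}Given finitely many tests $U_j$ and probabilities $w_j$, one
can construct a state $\rho$ with
$\Esq(\rho)=H(w)+\frac12\inf_V\sum_jw_j\mathsf T_j$.
\end{lemma}

\begin{proof}
Pad the output spaces to common dimensions and apply
$\sum_j\sqrt{w_j}\,|j\rangle|j\rangle\otimes U_j$ to $Q'$. Bob takes $Y$ and
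one copy of $j$, and Alice takes the rest. In the state of $BW$, the label $j$
is classical and independent of $W$. The claim follows from (\ref{eq:esq}).
\end{proof}

\subsection{Keys}

From now on $Q=RST$ and $\psi=\psi_{R'R}\otimes\Phi_{S'S}\otimes\Phi_{T'T}$,
where $\Phi$ is maximally entangled. The marginal $\sigma$ on $R$ has smallest
eigenvalue $\sigma_{\min}>0$. Each of $S$ and $T$ consists of one hundred
registers of even dimension $d$, and $D\equiv d^{100}$. No argument involves
more than a few registers, so that unused ones are always available.

Measuring $S'$ in the standard basis prepares a uniformly random basis state of
$S$. An \textit{$S$-key} is a uniformly distributed function of the outcome,
and $T$-keys are defined in the same way. An \textit{ensemble} is a finite
random variable $X$ with rational probabilities, independent of the keys,
together with input states $\omega_x$ on $R$. A function of $X$ is an ensemble
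whose states are the conditional averages. Our lower bound uses a finite listof ensembles that does not depend on $d$, and we take $d$ to be a common
multiple of their alphabet sizes.

A \textit{gate} on $\mathbb C^D$ is either a monomial matrix whose nonzero
entries are $D$th roots of unity, or $\mathsf F\otimes I$ with $\mathsf F$ the
Fourier transform of an abelian group of order dividing $D$. A \textit{key
test} applies at most six gates to $S'$ or to $T'$, and takes $Y$ to be the
first factor of $\mathbb C^m\otimes\mathbb C^{D/m}$ for some divisor $m$ of
$D$. The \textit{penalty} $\sP$ is the sum of the values of all key tests. It
vanishes if $V$ passes each of $S$ and $T$, untouched, to one side. We write
\[
x\lesssim y\quad\text{for}\quad x\leq y+C\sP,
\]
and $x\approx y$ if $x\lesssim y\lesssim x$. The constant $C$ does not depend
on $V$. It can be computed in each case by adding up the errors in the finitely
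many steps of the proof.

\begin{lemma}
\label{lem:key}Let $s$ be a key with $m$ values. Let $Z$ consist of the label
of an ensemble and of keys that are jointly independent of $s$. Then
\[
I(s;Z|W)\approx0,\qquad\sum_WH(s|W)\approx\log m.
\]
\end{lemma}

\begin{proof}
The value of a key test is a nonnegative concave function of the input state on
$R$. For any input, it is therefore at most $\sP/\sigma_{\min}$. After a
permutation of the basis, $s$ is the value of a tensor factor $Y$, and $Z$ can
be generated from its complement $Y^c$, which includes a purification of the
input. The first claim follows from (\ref{eq:test}) and data processing.
Consequently, independent $S$-keys $s,s'\in\mathbb Z_m$ satisfy
\[
H(s|W)\approx H(s|s'W)=H(s+s'|s'W)\approx H(s+s'|W),
\]
and so $H(s|W)\approx H(s'|W)$ by symmetry. The same holds for $T$-keys.

Let $x$ be the outcome of measuring $Y$ in the Fourier basis. Comparing both
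$s$ and $x$ with a key on unused registers gives $H(x|F)\approx H(s|F)$. The
uncertainty relation $H(s|E)+H(x|F)\geq\log m$ \cite{BCCRR10} then proves one
half of the second claim.

For the other half, let $\tilde Y$ result from applying to $Y$ the Weyl
operator labeled by an unused key $s''\in\mathbb Z_m^2$ of the same system.
Let $\tilde Y_z$ result from a further Weyl operator with an independent
uniform label $z$. Then
\[
\log m-H(\tilde Y|W)=I(z;\tilde Y_zW)\leq I(z;z+s'',YW)
=2\log m-H(s''|YW)\approx2\log m-2H(s|W).
\]
The first equality holds because a uniform Weyl twirl is completely
depolarizing. The inequality is data processing. The last step uses the first
paragraph, whose argument also permits conditioning on $Y$. Since $\tilde Y$
defines a key test, $\sum_WH(\tilde Y|W)\approx0$, and summing over $W$
finishes the proof.
\end{proof}

The proofs in this section use at most three gates. They thus remain valid when
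some registers are prepared in the Fourier basis.

\subsection{Equivocation}

An \textit{$S$-cipher} of $X$ is $\langle X\rangle_S\equiv f(X)+s$, where $f$
is an injection into a finite abelian group $G$ and $s\in G$ is an $S$-key.
Define $T$-ciphers likewise, and let
$\langle X\rangle_{ST}\equiv(\langle X\rangle_S,\langle X\rangle_T)$. Ciphers
that appear together use independent keys.

\begin{definition}
For $K\in\{S,T,ST\}$, the equivocation of an ensemble is
\[
h_K(X)\equiv\sum_WH(X|\langle X\rangle_KW),\qquad
h_K(X|Y)\equiv\sum_WH(X|Y\langle X\rangle_KW).
\]
Let $\lambda_K(\omega)$ be the equivocation of a uniform bit whose two states
both equal $\omega$. For a uniform bit $x$ with states $\omega_0,\omega_1$, let
$J_K(\omega_0,\omega_1)\equiv\lambda_K(\frac{\omega_0+\omega_1}2)-h_K(x)$.
\end{definition}

If $V$ hands $S$ to one side, then $h_S$ is the conditional entropy for the
other side. Lemma~\ref{lem:key} gives $\lambda_S\approx\lambda_T\approx1$. With
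one-bit keys $s,t$ and input $\sigma$, the quantity
\[
\sL\equiv\lambda_{ST}(\sigma)=\sum_WH(s|s+t,W)
\]
measures how often one side receives neither key. By concavity,
$\lambda_{ST}(\omega)\leq\sL/\sigma_{\min}$ for every $\omega$.

\begin{lemma}
\label{lem:h}For each $K$, the following statements hold.
\begin{enumerate}
\item[(a)] Up to $\approx$, $h(X)$ is independent of the choice of cipher.
\item[(b)] $h(X|Y)\leq h(X)$ and $h(XY)\lesssim h(X)+h(Y|X)$.
\item[(c)] $h(XYZ)+h(Z|XY)\gtrsim h(XZ|Y)+h(YZ|X)$.
\item[(d)] Up to $\approx$, $\lambda$ is affine. If $X$ has at most $2^k$
values and average state $\omega$, then $h(X)\lesssim k\lambda(\omega)$.
\item[(e)] Up to $\approx$, $J$ is nonnegative, symmetric, jointly convex, and
zero on equal states. Also,
\[
J(\omega_0,\omega_2)\lesssim2J(\omega_0,\omega_1)+2J(\omega_1,\omega_2).
\]
\item[(f)] $J_{ST}\lesssim J_S$ and $J_{ST}\lesssim J_T$.
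\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $u=f(X)+s$ and $u'=f'(X)+s'$. By passing through a third cipher, we may
assume that $s$ and $s'$ are independent. For each $v\in G$, the function
$s'_v\equiv s'+f'(f^{-1}(v-s))$ is a key independent of $s$, where $f^{-1}$ is
extended arbitrarily. It equals $u'$ on the event $u=v$. The chain rule and
Lemma~\ref{lem:key} give
\[
I(X;u'|uW)\leq\sum_vI(s'_v;Xs|W)\approx0.
\]
Hence $H(X|uW)\approx H(X|uu'W)$, and the same holds for $u'$. For $K=ST$,
change one cipher at a time and keep the other in the conditioning.

(b) The pair $(\langle X\rangle,\langle Y\rangle)$ is a cipher of $XY$. Both
claims follow from the chain rule and the fact that conditioning cannot
increase entropy.

(c) Condition all four entropies on
$W^+=\langle X\rangle\langle Y\rangle\langle Z\rangle W$. The difference of the
two sides is then $\sum_WI(X;Y|W^+)\geq0$. The cipher of a variable that is
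already given amounts to its key, which Lemma~\ref{lem:key} lets us drop.

(d) For any ensemble, the defect in affinity is at most
$\sum_WI(st;X|W)\approx0$. For a bit $x$,
$H(x|x+s,x+t,W)=H(s|x+s,s+t,W)\leq H(s|s+t,W)$, and similarly with one key.
Use (b) for $k$ bits.

(e) The first sentence follows from (a), (b), and (d). Let $x,y$ be independent
uniform bits with state $\omega_{x+y}$, where the sum is taken in $\mathbb Z$.
By (c), (a), and (b),
\[
h(x|y)+h(y|x)\lesssim h(x,y)\lesssim h(x\oplus y)+h(x|x\oplus y).
\]
Put $\Lambda=\frac12\lambda(\omega_0)+\lambda(\omega_1)+\frac12\lambda
(\omega_2)$. By (d), the left side is
$\approx\Lambda-J(\omega_0,\omega_1)-J(\omega_1,\omega_2)$, and the right side
is $\lesssim\Lambda-\frac12J(\omega_0,\omega_2)$.

(f) For a uniform bit $x$,
\[
h_S(x)-h_{ST}(x)=\sum_WI(s;s+t|x+s,W)
\leq\sum_W\left[H(s+t|W)-H(t|sxW)\right]\approx\sum_WI(s;s+t|W).
\]
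The last sum is $\lambda_S-\lambda_{ST}$ at the average state. The proof for
$T$ is the same.
\end{proof}

For $K\in\{S,T\}$, put $\chi_K(X)\equiv H(X)-h_K(X)$ and
$\chi_K(X|Y)\equiv H(X|Y)-h_K(X|Y)$. This quantity plays the role of the Holevo
information of the side without the key. Parts (b) and (c) become
\begin{align}
\chi(XY)&\gtrsim\chi(X)+\chi(Y|X),\label{eq:super}\\
\chi(XYZ)+\chi(Z|XY)&\lesssim\chi(XZ|Y)+\chi(YZ|X)
\quad\text{for independent }X,Y.\label{eq:ES}
\end{align}

\begin{lemma}
\label{lem:chi}For $K\in\{S,T\}$, the following statements hold.
\begin{enumerate}
\item[(a)] $\chi\gtrsim0$. If the state depends only on $X$, then
$\chi(XY)\approx\chi(X)$.
\item[(b)] If two distributions on the same list of states satisfy $p\leq Nq$
for an integer $N$, then $\chi(p)\lesssim N\chi(q)$.
\item[(c)] Let $\chi^{(k)}$ be the value of $\chi$ for the ensemble giving
probability $2^{-k}$ to $\omega'$ and $1-2^{-k}$ to $\omega$. Let $\bar\omega$
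be its average, and put $n_k\equiv2^k\chi^{(k)}$. For $1\leq k\leq k'$,
\[
2J(\omega,\omega')\lesssim n_k,\qquad n_{k'}\lesssim\frac{k'}kn_k,\qquad
J(\omega,\bar\omega)\lesssim\frac{\chi^{(k)}}{2k}.
\]
\item[(d)] For any state $\omega$,
$\chi(X)\lesssim8\sum_xp(x)\lceil\log(1/p(x))\rceil J(\omega_x,\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose first that $Y$ is uniform on $m_x$ values given $X=x$.
Lemmas~\ref{lem:key} and \ref{lem:h}(b) give $h(XY)\lesssim h(X)+H(Y|X)$. Write
$Y=U\bmod m_X$, with $U$ independent of $X$ and uniform on $\mathbb Z_m$, where
$m$ is a common multiple of the $m_x$. Lemma~\ref{lem:h}(c) and the inequality
just proved give
\[
h(X)+\log m\lesssim h(XU)\lesssim h(XY)+H(U|XY),
\]
which is the reverse inequality. For general $Y$, choose a refinement of $Y$
that is uniform given $X$ and also given $XY$, and apply this case twice. It now
suffices to prove $\chi\gtrsim0$ for uniform $X\in\mathbb Z_m$. There,
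$H(X|X+s,W)\leq H(s|W)$, and Lemma~\ref{lem:key} applies.

(b) Write $q$ as a mixture in which $p$ has weight $1/N$, and let $U$ label the
components. Then $\chi(q)\approx\chi(UX)\gtrsim\chi(X|U)\gtrsim\chi(p)/N$.

(c) By (a), we may replace the label by $k$ uniform bits, with state $\omega'$
exactly when all equal one. Take $k+1$ such bits. Applying (\ref{eq:ES}) to two
of them and (\ref{eq:super}) to one of them gives
\[
n_{k+1}+n_{k-1}\lesssim2n_k,\qquad
n_{k+1}-n_k\gtrsim2^{k+1}J(\omega,\bar\omega)\gtrsim0.
\]
Since $n_0=0$ and $n_1\approx2J(\omega,\omega')$, all three claims follow.

(d) Put $k_x=\lceil\log(1/p(x))\rceil$. By Kraft's inequality, a Boolean cube
contains disjoint subcubes of codimensions $k_x$. Assign $\omega_x$ to the
$x$th subcube and $\omega$ to all other points. For a uniform point $\xi$,
\[
\chi(X)\lesssim2\chi(\xi)\lesssim2\sum_i\chi(\xi_i|\xi_{\neq i})
\lesssim8\sum_x2^{-k_x}k_xJ(\omega_x,\omega).
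\]
The first inequality uses (a) and (b). The second iterates (\ref{eq:ES}) with
trivial $Z$. For the third, apply Lemma~\ref{lem:h}(e), with $\omega$ in the
middle, to each edge that leaves a subcube. A point of the $x$th subcube lies
on $k_x$ such edges.
\end{proof}

\subsection{Sealing a register}

Let $A$ be a register of $R'$ whose basis is labeled by $a\in G$. Apply
\[
|a,s,s'\rangle\mapsto|a+s,s,s'+a\rangle
\]
to $A$ and two $G$-valued registers of $S'$, and call the first output $\hat A$
the \textit{$S$-seal} of $A$. This is a coherent quantum one-time pad.

\begin{lemma}
\label{lem:seal}Let $B$ be any system obtained from the rest of $R'$, and let
$Z$ be the standard-basis values of all of $S'T'$ apart from $s'$. Then
\begin{equation}
\sum_WH(\hat A|W)\geq\sum_WH(a+s|W)-\sum_WH(a|a+s',BZW).\label{eq:seal}
\end{equation}
If $V$ passes $S$ untouched to $E$, the left side equals $H(A|E)+\log|G|$.
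Furthermore, every $G$-valued cipher satisfies
\begin{equation}
\sum_WH(\langle X\rangle_S|W)\gtrsim\log|G|+\max\{0,h_T(X)-h_{ST}(X)\}.
\label{eq:cipher}
\end{equation}
The same statements hold with $S,E$ and $T,F$ exchanged.
\end{lemma}

\begin{proof}
For a pure state on $YEC$ and a basis measurement of $Y$ with outcome $y$, one
has
\begin{equation}
H(Y|E)=H(y|E)-H(y|C),\label{eq:SW}
\end{equation}
because $H(yE)=H(yC)$ \cite{SW98}. Apply this to $Y=\hat A$, measure the key
registers in $C$, and add the same inequality with $E$ and $F$ exchanged. This
proves (\ref{eq:seal}). If $E$ holds $S$, a unitary on $\hat AS$ undoes the
seal, while $\hat A$ is maximally mixed and independent of $F$. Finally,
\[
H(\langle X\rangle_S|W)-H(s|XtW)\geq
I(X;\langle X\rangle_S|\langle X\rangle_TW)\geq0.
\]
Summing over $W$ and using Lemma~\ref{lem:key} proves (\ref{eq:cipher}).
\end{proof}

\section{Sending the keys to opposite sides}
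\label{sec:apart}

Let $R=R_0R_1$, with $\psi_{R'R}$ a product across the two factors and
$\sigma=\sigma_0\otimes\sigma_1$. In this section, $R_1$ always carries
$\sigma_1$. The system $R_0$ has an orthonormal basis of four pairs $e=(a,b)$.
Consider the following distribution $p(c,e)$, given in units of $1/64$:
\[
\begin{array}{c|cccc}
&e_1=(1,0)&e_2=(0,0)&e_3=(0,1)&e_4=(2,1)\\\hline
c=1&1&7&0&0\\
c=2&0&24&24&0\\
c=3&0&0&7&1
\end{array}
\]
Let the bit $i$ tell which of the two possible pairs occurs given $c$, and take
\[
|\psi\rangle_{R_0'R_0}=\sum_{c,e}\sqrt{p(c,e)}\,|c,c,i\rangle|e\rangle.
\]
Define a test in which $Y$ is one copy of $c$ together with a seal of $i$. It
uses the $S$-seal if $c\in\{1,3\}$, where $a$ varies, and the $T$-seal if
$c=2$, where $b$ varies. Let $\sG$ be its value, and put
\[
\tau_0\equiv1+2H(c|e)+H(a|b)+H(b|a)-2H(e|c).
\]

\begin{theorem}
\label{thm:apart}There is a computable absolute constant $\varepsilon_0>0$ such
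that $\sG\gtrsim\tau_0+\varepsilon_0\sL$. If $V$ sends $(a,S)$ to $E$ and
$(b,T)$ to $F$, and acts separately on $R_1$, then $\sG=\tau_0$.
\end{theorem}

\begin{proof}
For the stated isometry, Lemma~\ref{lem:seal} gives
$\sG=H(c|a)+H(c|b)+1-H(e|c)=\tau_0$.

Now let $V$ be arbitrary and put $W^+=\langle a\rangle_S\langle b\rangle_TW$.
In $h(e|c)$ and $\chi(e|c)$, use for each $c$ the key that the test uses. Then
\begin{align*}
\sG&\gtrsim\sum_WH(c|W^+)+1-h(e|c)\\
&=2H(c|e)+\sum_W\left[H(e|W^+)-H(e|cW^+)\right]+1-h(e|c)\\
&\gtrsim2H(c|e)+h_S(a|b)+h_T(b|a)+\sum_WI(a;b|W^+)+1-2h(e|c)\\
&=\tau_0+\sum_WI(a;b|W^+)+2\chi(e|c)-\chi_S(a|b)-\chi_T(b|a).
\end{align*}
The first inequality applies Lemma~\ref{lem:seal} for each $c$ and uses
$H(c|W)\geq H(c|W^+)$. The first equality holds because $c$ is independent of
$W^+$ given $e$. The second inequality expands $H(ab|W^+)$ and drops the
ciphers of variables that are given.

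Write $J_K^{ij}$ for $J_K(e_i,e_j)$. In the notation of
Lemma~\ref{lem:chi}(c), the last three terms equal, up to $\approx$,
\[
\tfrac1{64}\left[(2n_3-n_5)_{e_2,e_1}+(2n_3-n_5)_{e_3,e_4}
+(96-62)J_T^{23}\right].
\]
That lemma gives $2n_3-n_5\gtrsim n_3/3\gtrsim\frac23J_S$. Moreover, the event
$a\neq0$ has probability $1/32$, and on this event each of $a$ and $b$
determines the uniform choice between $e_1$ and $e_4$. With
$\lambda_i\equiv\lambda_{ST}(e_i)$, the chain rule therefore gives
\[
\sum_WI(a;b|W^+)\gtrsim\tfrac1{32}
\left[\tfrac12(\lambda_1+\lambda_4)-J_{ST}^{14}\right].
\]
By Lemma~\ref{lem:h}(e) and (f), each of $J_{ST}^{12}$, $J_{ST}^{23}$,
$J_{ST}^{34}$, $J_{ST}^{14}$, $\lambda_1$, and $\lambda_4$ is thus $\lesssim$
an absolute multiple of $\sG-\tau_0$.

It remains to bound $\lambda_2$ and $\lambda_3$. Let $x,y$ be independent
uniform bits, with state $e_2$ if $x\wedge y=1$ and $e_1$ otherwise.
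Lemma~\ref{lem:h} with $K=ST$ gives
\[
\tfrac32\lambda_1+\tfrac12\lambda_2-J_{ST}^{12}\approx h(x|y)+h(y|x)
\lesssim h(x\wedge y)+h(x,y|x\wedge y)
\lesssim\left(\tfrac34\lambda_1+\tfrac14\lambda_2\right)+\tfrac32\lambda_1.
\]
Hence $\lambda_2\lesssim3\lambda_1+4J_{ST}^{12}$, and similarly
$\lambda_3\lesssim3\lambda_4+4J_{ST}^{34}$. The theorem follows because
$\sL\approx\sum_ip(e_i)\lambda_i$.
\end{proof}

\section{Application to self-similar groups}
\label{sec:groups}

\subsection{The word problem}

A \textit{functional recursion} consists of a finite alphabet $\cX_0$, symbols
$f_1,\ldots,f_n$, permutations $\pi_1,\ldots,\pi_n$ of $\cX_0$, and a word
$f_z|_x$ in the symbols and their inverses for each $z$ and each $x\in\cX_0$.
It defines length-preserving permutations of the set $\cX_0^*$ of finite
strings by
\[
f_z(x\bx)=\pi_z(x)\,f_z|_x(\bx).
\]

\begin{theorem}
[Bartholdi and Mitrofanov \cite{BM20}]\label{thm:BM}No algorithm decides, given
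a functional recursion and a word $w_*$, whether $w_*$ acts trivially on
$\cX_0^*$.
\end{theorem}

Fix an instance. After adjoining the inverses as new symbols, we may assume
that no word contains an inverse. List $w_*$ and all $f_z|_x$ as
$w_1,\ldots,w_N$, and let $\ell$ exceed their lengths.

We attach marks to these words in order to make certain inner products
explicit. Put $q_0=n\ell+1$, $q=(N+1)q_0$, and $\cX=\cX_0\times\mathbb Z_q$.
Let the $f_z$ act on $\cX^*$ through the first components of the letters, and
let $f_z$ be the identity for $z\in\mathbb Z_q\setminus\{1,\ldots,n\}$. Define
$g_z$ to be $f_z$ followed by addition of $z$ to the second component of the
first letter. For $w_j=f_{z_1}\cdots f_{z_k}$, put
\[
\hat w_j=g_{jq_0}g_{z_1}\cdots g_{z_k},\qquad m_j=jq_0+z_1+\cdots+z_k,
\]
so that $\hat w_jg_{m_j}^{-1}$ acts as $w_j$. Let $\mathcal U$ be the set of
prefixes of the $\hat w_j$, including the empty word $\emptyset$. Distinct
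elements of $\mathcal U$ have distinct index sums modulo $q$, and so they
disagree on every nonempty string.

Let $L_x|\bx\rangle=|x\bx\rangle$ on $\ell^2(\cX^*)$. For every
$z\in\mathbb Z_q$ and $x\in\cX$, the recursion gives a \textit{rule}
\begin{equation}
g_zL_x=L_y\,u\,g_m^{-1}.\label{eq:rule}
\end{equation}
Here $y=g_z(x)$, and $(u,m)$ is the appropriate $(\hat w_j,m_j)$ if
$1\leq z\leq n$ and is $(\emptyset,0)$ otherwise. We add one \textit{extra
rule}, in which $z=0$, $x=y$ is any fixed letter, and $(u,m)$ is the pair
belonging to $w_*$. The extra rule is a true identity exactly when $w_*$ is
trivial.

\subsection{The state}

For a large integer $M$, define
\[
a_l=M^{2l},\quad k_l=M^{2l+1}\quad(0\leq l\leq\ell+1),\qquad
\nu=M^{2\ell+4},\quad\beta=M\nu,\quad\Delta=M\beta,\quad\theta=2^{-\Delta}.
\]
A \textit{type} is an element $\kappa\in\cX\cup\{\circ\}$. Put $\mu_x=\theta$
for $x\in\cX$ and $\mu_\circ=1-|\cX|\theta$. Identify vectors in
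$\ell^2(\cX^*)\otimes\ell^2(\cX^*)$ with Hilbert--Schmidt operators, and let
\[
\Omega\equiv\sum_{\bx}\sqrt{\mu_\circ\theta^{|\bx|}}\,|\bx\rangle\langle\bx|.
\]
For $x,y\in\cX$, $u\in\mathcal U$, $z\in\mathbb Z_q$, and signs
$\epsilon_\kappa=\pm1$, define the unit vectors
\begin{gather*}
[y,u]=L_yu\Omega,\qquad[x]^\dagger=\Omega L_x^\dagger,\qquad
[z]_x=g_zL_x\Omega L_x^\dagger,\\
[z]_\circ=[\circ]=|\emptyset\rangle\langle\emptyset|,\qquad
[z]^\epsilon=\sum_\kappa\epsilon_\kappa\sqrt{\mu_\kappa}\,[z]_\kappa.
\end{gather*}
When all signs are positive, we write $[z]=g_z\Omega$ and call it a
\textit{loop}. Let $R_1$ be the finite-dimensional span of these vectors.

The inner products can be computed without knowing whether $w_*$ is trivial.
Indeed, the vectors $[\circ]$, $[z]_x$, $[x]^\dagger$, and $[y,u]$ are pairwise
orthogonal, with one exception: $[y,u]$ and $[y,u']$ have inner product
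$\mu_\circ$ for $u\neq u'$. This follows by comparing lengths and first
letters of strings.

We arrange the vectors in the following weighted arrays. An \textit{exponent}
$k$ means that the second of two rows, or of two columns, is chosen with
probability $2^{-k}$. Where no exponent is shown, the choice is uniform.
\[
\renewcommand{\arraystretch}{1.9}
\begin{array}{l|c|c|c|c}
\text{name}&\text{array}&\text{weight}&\text{row exp.}&\text{column exp.}\\\hline
\text{root}&([\circ])&\mu_\circ&&\\
\text{row birth}&\left(\begin{smallmatrix}[0]\\{}[y,\emptyset]\end{smallmatrix}\right)
&2^{\Delta-\beta}\theta_y&\Delta-\beta&\\
\text{column birth}&([0]\ \ [x]^\dagger)&2^{\Delta-\beta}\theta'_x&&\Delta-\beta\\
\text{step}&\left(\begin{smallmatrix}[0]&[z]\\{}[y,u]&[y,ug_z]\end{smallmatrix}\right)
&2^{-\beta}&\Delta+a_l-\beta&k_l\\
\text{closing}&\left(\begin{smallmatrix}[m]&[x]^\dagger\\{}[y,u]&[z]_x\end{smallmatrix}\right)
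&\theta2^{k_{\ell+1}-a_{\ell+1}}&k_{\ell+1}&k_{\ell+1}\\
\text{sign}&([z]^{\epsilon\epsilon'})_{\epsilon,\epsilon'}&2^{-\nu}&&\\
\text{list}&\text{one column of all loops}&2^{-\beta}&&
\end{array}
\]
There are two birth arrays for each letter. There is a step array for each $y$
and each $ug_z\in\mathcal U$, and its \textit{stage} $l$ is the length of
$ug_z$. There is a closing array, of stage $\ell+1$, for each rule including
the extra one. There is a sign array for each $z$.

A \textit{line} is a row or a column. Both lines of the root have type $\circ$.
The second row of a row birth, step, or closing array has type $y$. The second
column of a column birth or closing array has type $x$. All other lines are
\textit{untyped}. The weight of a line is its probability within its array
times the weight of that array. In particular, a typed line of stage $l$ has
weight $\theta2^{-a_l}$. For large $M$, we can and do choose
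$\theta_y,\theta'_x\in[\theta/2,\theta]$ so that the rows of each type $\kappa$
have total weight $\mu_\kappa$, and likewise for the columns.

Choose an array $c$ with probability proportional to its weight, and then
independently a row $r$ and a column $r'$ of it. Each of $r$ and $r'$
determines $c$. Writing $e(r,r')$ for the entry, take
\[
|\psi\rangle_{R_1'R_1}=\sum_{r,r'}\sqrt{p(r,r')}\,
|r\rangle_{A_1}|r'\rangle_{B_1}|e(r,r')\rangle_{R_1}.
\]
In ensembles of entries, $R_0$ carries $\sigma_0$.

\subsection{Lower bound}

Let $\bar r=r$ if $r$ is untyped, and let $\bar r=*$ otherwise. Let $\kappa$ be
the type of $r$, with a dummy value if it has none. We label the basis of $A_1$
by $(\bar r,r)\in\mathbb Z_d^2$. The \textit{row test} takes $Y$ to be the
$S$-seal of $A_1$. The \textit{column test} similarly takes the $T$-seal of
$B_1$. Let $\sM$ be the sum of their values. Define
\begin{align*}
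\tau&\equiv2\log d+H(\bar r)+H(r|\bar r\kappa)-H(r|c),\\
\delta&\equiv H(r|c)-\sum_WH(r|(\bar r,r)+s',B_1ZW),
\end{align*}
where $Z$ consists of the standard-basis values of $R_0'$ and of all of $S'T'$
apart from $s'$. Define $\tau'$ and $\delta'$ in the same way for the column
test. Measuring $B_1$ and discarding $Z$ shows that
\begin{equation}
\delta\gtrsim\chi_S(r|r')\gtrsim0,\qquad
\delta'\gtrsim\chi_T(r'|r)\gtrsim0.\label{eq:delta}
\end{equation}

The weights were chosen for the following estimate, which is proved in
Appendix~\ref{app:weights}. It says that information about which row was
chosen, beyond what the type reveals, forces twice as much information about
the entry within the row.

\begin{lemma}
\label{lem:weights}One can compute $M$ from the instance so that
\[
\chi_T(\bar r)+\chi_T(r|\bar r\kappa)\lesssim\tfrac12\chi_T(r'|r),
\]
and so that the corresponding inequality holds for columns and $\chi_S$.
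\end{lemma}

\begin{theorem}
\label{thm:lower}One can compute positive integers $C_1,C_2$ such that every
squashing isometry satisfies
\begin{equation}
\sM+C_1\sG+C_2\sP\geq\tau_*+\sP+\sL+\tfrac12(|\delta|+|\delta'|),
\qquad\tau_*\equiv\tau+\tau'+C_1\tau_0.\label{eq:lower}
\end{equation}
\end{theorem}

\begin{proof}
For a computable $C_0$, the value of the row test satisfies
\begin{align*}
\sum_WH(\hat A_1|W)&\geq\sum_WH(\bar r+s_1,r+s_2|W)-H(r|c)+\delta\\
&\gtrsim\sum_W\left[H(\bar r+s_1|W)+H(r+s_2|\bar r\kappa W)\right]-H(r|c)+\delta\\
&\gtrsim2\log d+h_T(\bar r)+h_T(r|\bar r\kappa)-H(r|c)+\delta-C_0\sL\\
&\gtrsim\tau+\delta-\tfrac12\delta'-C_0\sL.
\end{align*}
The first inequality is (\ref{eq:seal}). The second uses the chain rule,
conditions further on $\bar r$ and $\kappa$, and drops the key $s_1$. The third
is (\ref{eq:cipher}), with $h_{ST}$ bounded by Lemma~\ref{lem:h}(d). The last
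uses Lemma~\ref{lem:weights} and (\ref{eq:delta}). Adding the column test gives
$\sM\gtrsim\tau+\tau'+\frac12(\delta+\delta')-2C_0\sL$. Choose
$C_1\geq(2C_0+1)/\varepsilon_0$ and apply Theorem~\ref{thm:apart}. Since
$|\delta|\lesssim\delta$ and $|\delta'|\lesssim\delta'$, a sufficiently large
$C_2$ absorbs all remaining errors.
\end{proof}

Apply Lemma~\ref{lem:tests} to the tests on the left of (\ref{eq:lower}), with
probabilities $w_j$ proportional to their coefficients. Let $C_3$ be the sum of
these coefficients over all tests. We obtain a state $\rho_0$, with computable
algebraic entries, for which
\begin{equation}
\Esq(\rho_0)\geq t_0\equiv H(w)+\frac{\tau_*}{2C_3}.\label{eq:t0}
\end{equation}

\subsection{The case of equality}

\begin{theorem}
\label{thm:complete}If $w_*$ acts trivially, then $\Esq(\rho_0)=t_0$.
\end{theorem}

\begin{proof}
Send $(a,S)$ to $E$ and $(b,T)$ to $F$, and split $R_1$ by its inclusion in
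$\ell^2(\cX^*)\otimes\ell^2(\cX^*)$. Then $\sP=0$ and $\sG=\tau_0$.

Every entry of an untyped row has marginal $\Omega^2$ on the first factor. In a
row of type $y$ this marginal is $L_y\Omega^2L_y^\dagger$, and for type $\circ$
it is $|\emptyset\rangle\langle\emptyset|$. The marginals of different types
are orthogonal, and their $\mu$-average is $\Omega^2$. Hence
$H(r|E)=H(\bar r)+H(r|\bar r\kappa)$.

In every array, each row is obtained from the first by left multiplication with
an isometry. For a closing array the isometry is $L_yug_m^{-1}$, and this is
where we use that all rules are true. Hence $H(r|B_1F)=H(r|c)$. By
(\ref{eq:SW}) and Lemma~\ref{lem:seal}, the row test has value $\tau$.
Similarly, each column is obtained from the first by right multiplication with
the adjoint of an isometry, and the column test has value $\tau'$.

This extension has finite entropy and attains $t_0$. To make it
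finite-dimensional, replace all strings longer than a cutoff in $E$ by one flag
state. The resulting extensions converge in trace norm as the cutoff grows. So
do their conditional mutual informations, because the continuity bound of
\cite{AF04} does not depend on the conditioning system.
\end{proof}

For the converse, we use the following consequence of near-equality in
(\ref{eq:lower}). Its proof is in Appendix~\ref{app:rigid}.

\begin{lemma}
\label{lem:rigid}Suppose that $\Esq(\rho_0)=t_0$. Then there are a Hilbert
space $\mathcal H$, commuting unital $*$-algebras $\mathcal E$ and $\mathcal F$
on it, and a linear map $\phi:R_1\to\mathcal H$ with $\phi[\circ]\neq0$, having
the following property. After $\phi$ is applied to the entries of an array, any
row can be mapped entrywise to any other row by a unitary in $\mathcal E$, and
any column to any other column by a unitary in $\mathcal F$.
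\end{lemma}

\begin{theorem}
\label{thm:sound}If $\Esq(\rho_0)=t_0$, then $w_*$ acts trivially.
\end{theorem}

\begin{proof}
Put $\xi=\phi[0]$. The list and birth arrays provide unitaries
$G_z,U_y\in\mathcal E$ and $U'_x\in\mathcal F$, with $G_0=I$, such that
\[
G_z\xi=\phi[z],\qquad U_y\xi=\phi[y,\emptyset],\qquad U'_x\xi=\phi[x]^\dagger.
\]
Let $G_u$ be the product corresponding to a word $u$. The column unitary of a
step array sends $\xi$ to $G_z\xi$ and commutes with $\mathcal E$. By
induction, $\phi[y,u]=U_yG_u\xi$. The column unitary of a closing array sends
$\xi$ to $G_m^{-1}U'_x\xi$. Every rule therefore gives
\begin{equation}
\phi[z]_x=U_yG_uG_m^{-1}U'_x\xi,\qquad\text{and in particular}\qquad
\phi[0]_x=U_xU'_x\xi.\label{eq:close}
\end{equation}

The sign array for $z=0$ provides unitaries $D_\epsilon\in\mathcal E$ and
$D'_\epsilon\in\mathcal F$, each of which multiplies $\phi[0]_\kappa$ by
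$\epsilon_\kappa$. Let $Q_\kappa$ be the average of
$\epsilon_\kappa D'_\epsilon$ over $\epsilon$. By (\ref{eq:close}),
$\phi[z]_\kappa\in\mathcal E\phi[0]_\kappa$, and so
$Q_\kappa\phi[z]=\sqrt{\mu_\kappa}\,\phi[z]_\kappa$. Since $Q_\kappa$ commutes
with $G_z$, it follows that $G_z\phi[0]_\kappa=\phi[z]_\kappa$. Substitute
(\ref{eq:close}) and cancel $U'_x$ to obtain
\begin{equation}
G_z\phi[\circ]=\phi[\circ],\qquad
G_zU_x=U_yG_uG_m^{-1}\ \text{ on the subspace }\mathcal K\equiv\mathcal F\xi.
\label{eq:rec}
\end{equation}

We have $\phi[\circ]\in\mathcal K$ and
$U_x\mathcal K=\mathcal F\phi[0]_x\subseteq\mathcal K$. The subspaces
$U_x\mathcal K$ are mutually orthogonal, because the unitary $D_\epsilon$ acts
on $U_x\mathcal K$ as $\epsilon_x$. Hence the vectors
\[
\eta_{x_1\cdots x_k}\equiv U_{x_1}\cdots U_{x_k}\phi[\circ]
\]
lie in $\mathcal K$, are nonzero, and are orthogonal for distinct strings of
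equal length. Induction on the length, using (\ref{eq:rec}) for the ordinary
rules, gives $G_z\eta_{\bx}=\eta_{g_z(\bx)}$ for all $z$. The extra rule says
that its $G_uG_m^{-1}$ is the identity on $\mathcal K$. Thus
$\eta_{w_*(\bx)}=\eta_{\bx}$, and so $w_*(\bx)=\bx$, for every string $\bx$.
\end{proof}

\section{Application to states and channels}
\label{sec:channels}

\begin{proof}
[Proof of Theorem~\ref{thm:main}]By (\ref{eq:t0}) and
Theorems~\ref{thm:complete} and \ref{thm:sound}, $\Esq(\rho_0)\geq t_0$, with
equality exactly when $w_*$ is trivial. The number $t_0$ is an explicit
rational linear combination of logarithms of primes. We first move it to one.

Squashed entanglement is additive, convex, and nonincreasing on average under
local operations and classical communication (LOCC), and it equals the entropy
of entanglement on pure states \cite{CW04}. In particular, it is affine on
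mixtures whose label is known to both parties. Let $p$ be an odd prime and let
$2^k>p$. The pure states with Schmidt probabilities $(1/p,\ldots,1/p)$ and
$(p2^{-k},2^{-k},\ldots,2^{-k})$ have entropies $\log p$ and
$k-p2^{-k}\log p$. By tensoring $\rho_0$ with copies and labeled mixtures of
such states and product states, we can cancel every $\log p$. After adding Bell
pairs, the threshold is a rational number $t_1\geq1$. Take the resulting state
with probability $1/t_1$ and a product state otherwise, with the choice known
to both parties. This gives a state $\rho$ with threshold one.

Next, define a channel $\mathcal N_{A'\to \bar BB}$, with $A'\cong A$, as
follows. It prepares $\rho_{AB}$, performs a generalized Bell measurement on
$A'A$, and outputs $B$ and a register $\bar B$ containing the outcome. Every
state distributed by one use of $\mathcal N$ can be made from $\rho$ by LOCC,
so that $\Esq(\mathcal N)\leq\Esq(\rho)$. With a maximally entangled input, the
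sender recovers $A$ by the teleportation correction once she learns the
outcome. Thus $\Esq(\mathcal N)=\Esq(\rho)$.

Both $\rho$ and the Choi matrix of $\mathcal N$ have algebraic entries that can
be computed from the instance. An algorithm for either threshold problem would
contradict Theorem~\ref{thm:BM}.
\end{proof}

\begin{remark}
The same proof works with any positive rational threshold in place of one.
Zero is therefore the only nonnegative rational number with which squashed
entanglement can be compared by an algorithm.
\end{remark}

\begin{remark}
Assuming Schanuel's conjecture, the first-order theory of the real exponential
field is decidable \cite{MW96}. Under that assumption, thresholds for the
classical intrinsic information and the entanglement of formation are
decidable. Under the same assumption, Theorem~\ref{thm:main} excludes any
formula for $\Esq$ that is generated by an algorithm from the dimensions and
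consists of finitely many arithmetic operations, entropies, and
finite-dimensional semialgebraic optimizations.
\end{remark}

\section{Conclusion}

We have shown that exact comparison of squashed entanglement with a positive
rational number is undecidable, for states and for channels. This answers the
exact version of the complexity question raised in \cite{TGW14}. The capacity
bounds of that paper are unaffected, since any particular squashing isometry
gives a valid bound. What no algorithm can do is to tell whether a proposed
value is the best that such isometries can give.

The main remaining question is whether squashed entanglement can be
approximated to any prescribed accuracy. Our construction does not decide it:
strings of length $k$ have total weight exponentially small in $k$, and we
obtain no computable gap when the equality fails. It also remains open whether
the exact problem is undecidable in some fixed dimension.

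\appendix

\section{Choice of the weights}
\label{app:weights}

Here we prove Lemma~\ref{lem:weights}. Fix one side, meaning either rows with
$K=T$ or columns with $K=S$. For a line $r$, let $p_r$ be its probability,
$\omega_r$ the average of its entries as a density operator, and $\chi_r$ the
value of $\chi$ for its entries. Put $\Sigma\equiv\sum_rp_r\chi_r$, so that
$p_r\chi_r\lesssim\Sigma$ for every $r$.

The symbols $O(\cdot)$ and $o(1)$ refer to $M\to\infty$ for a fixed instance.
The number of lines does not depend on $M$, and the total weight of the arrays
is $1+o(1)$.

Choose a reference state $\varrho_\kappa$ for each type. It is $[\circ]$ for
type $\circ$, $[y,\emptyset]$ for rows of type $y$, and $[x]^\dagger$ for
columns of type $x$. For untyped lines the reference is the mixture
$\sum_\kappa\mu_\kappa\varrho_\kappa$. Let $j(\omega)$ denote the value of $J$
between $\omega$ and the reference of the line in which it occurs.

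Apply Lemma~\ref{lem:chi}(d) to $\bar r$, and to $r$ given each type. Joint
convexity bounds the term $\bar r=*$ by the average of $j(\omega_r)$ over typed
lines, since their types have distribution $\mu$. We obtain
\begin{equation}
\chi(\bar r)+\chi(r|\bar r\kappa)\lesssim O(1)\sum_rp_r\gamma_rj(\omega_r),
\label{eq:gain}
\end{equation}
where $\gamma_r=1+\log(1/p_r)$ for untyped lines and
$\gamma_r=1+\log(1/p(r|\kappa))$ for typed lines. We show that each summand is
$\lesssim o(1)\Sigma$.

\subsection{Bounds on the entries}

Give $[y,u]$ the stage $|u|$, give $[x]^\dagger$ the stage $0$, and give
$[z]_x$ the stage $\ell+1$. We claim that
\begin{equation}
j(e)\lesssim O(\theta^{-1}2^{2k_l})\Sigma\ \text{ for an entry $e$ of stage
$l$},\qquad j([z])\lesssim O(2^\nu)\Sigma.\label{eq:entries}
\end{equation}
By Lemma~\ref{lem:chi}(c), if a line has two entries and the second has
probability $2^{-k}$, then the value of $J$ between them is
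$\lesssim2^k\Sigma/p_r$.

Each entry of a typed line, other than the reference, is the second entry of a
line of the same type with $2^k/p_r=O(\theta^{-1}2^{a_l+k_l})$, where $l$ is
its stage. The first entry of that line has a lower stage. Induction and
Lemma~\ref{lem:h}(e) prove the claim for entries of typed lines.

The average $\bar\omega_z$ of any line of the sign array for $z$ is the mixture
of the $[z]_\kappa$ with probabilities $\mu_\kappa$. Since $g_z$ permutes the
letters, joint convexity gives
\begin{equation}
j(\bar\omega_z)\lesssim\theta\sum_xj([z]_x)\lesssim
O(2^{2k_{\ell+1}})\Sigma.\label{eq:sign}
\end{equation}
The factor $\theta^{-1}$ has canceled, and this is what allows the recursion to
be used at all depths with finitely many arrays. By Lemma~\ref{lem:chi}(b), the
value of $J$ between any two entries of a sign line is
$\lesssim O(2^\nu)\Sigma$. Lemma~\ref{lem:h}(e) then proves the claim for
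loops.

It remains to treat $[x]^\dagger$ in untyped rows and $[y,u]$ in untyped
columns. Each is the second entry of a line of a birth or step array whose
first entry is a loop, with $2^k/p_r=O(\theta^{-1}2^{2k_l})$. Since
$2^\nu\leq\theta^{-1}$, this proves (\ref{eq:entries}).

\subsection{Bounds on the lines}

For a line with first entry $e$ whose second entry has probability $2^{-k}$,
Lemmas~\ref{lem:h}(e) and \ref{lem:chi}(c) give
\begin{equation}
j(\omega_r)\lesssim2j(e)+\chi_r/k.\label{eq:line}
\end{equation}
Typed lines of root and birth arrays consist of their reference and contribute
nothing. The following cases cover all other lines. In each case we give the
coefficient of $\Sigma$ in a bound on $p_r\gamma_rj(\omega_r)$.

\begin{enumerate}
\item A typed line of stage $l\geq1$ has $p_r=O(\theta2^{-a_l})$ and
$\gamma_r=O(a_l)$. By (\ref{eq:entries}) and (\ref{eq:line}), the coefficient
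is $O(a_l2^{2k_{l-1}-a_l}+a_l/k_l)$.

\item For a sign line, (\ref{eq:sign}) gives $O(\nu2^{2k_{\ell+1}-\nu})$.

\item Any other line consisting only of loops has
$p_r\gamma_r=O(\beta2^{-\beta})$. Convexity gives $O(\beta2^{\nu-\beta})$.

\item The remaining untyped lines of birth and step arrays begin with a loop,
and have $p_r=O(2^{-\beta})$, $\gamma_r=O(\beta)$, and $k\geq\Delta-\beta$. By
(\ref{eq:line}), the coefficient is
$O(\beta2^{\nu-\beta}+\beta/(\Delta-\beta))$.

\item An untyped line of a closing array has
$p_r=O(\theta2^{k_{\ell+1}-a_{\ell+1}})$ and $\gamma_r=O(\Delta)$. Its first
entry is a loop. Its second entry has stage at most $\ell$ and probability
$2^{-k_{\ell+1}}$. Convexity gives
$O(\Delta\theta2^{k_{\ell+1}+\nu}+\Delta2^{2k_\ell-a_{\ell+1}})$.
\end{enumerate}

Consecutive terms of the sequence
$k_0,a_1,k_1,\ldots,k_{\ell+1},\nu,\beta,\Delta$ have ratio $M$, and $\Delta$
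is a polynomial in $M$. Every coefficient therefore tends to zero. All implied
constants are computable from the instance, so that we can compute an $M$ for
which (\ref{eq:gain}) is $\lesssim\Sigma/2$.

\section{Structure of nearly optimal squashing isometries}
\label{app:rigid}

Here we prove Lemma~\ref{lem:rigid}. By (\ref{eq:lower}), there is a sequence
of squashing isometries along which $\sP$, $\sL$, $\delta$, and $\delta'$ tend
to zero. All limits refer to this sequence. The input space is fixed and
$\psi_Q$ has full rank. Thus an event whose probability tends to zero on the
average input does so on every input.

\subsection{Each side can tell which key it holds}

Let $S_1$ and $T_1$ be the subsystems that carry the keys $s'$ and $t'$ of the
row and column tests. These keys take values in $G=\mathbb Z_d^2$. Let $S_0$
and $T_0$ be unused qubits. Fix for each of $S_1$ and $T_1$ either the standard
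or the Fourier basis. Let $\rho_{\alpha,\zeta}$ be the state of $W$ when
$S_0S_1$ and $T_0T_1$ are prepared in basis states
$\alpha,\zeta\in\mathbb Z_2\times G$ and everything else is averaged.

Let $\pi$ be any permutation of $\mathbb Z_2\times G$. Then
$\sum_WH(\alpha|\pi(\alpha)-\zeta,W)$ is the value of $h_{ST}$ for a uniform
ensemble with constant state $\sigma$, and it tends to zero by
Lemma~\ref{lem:h}(a) and (d). So the states $\rho_{\alpha,\pi(\alpha)}$ become
perfectly distinguishable. Lemma~\ref{lem:key} and the chain rule also give
$\sum_WH(\pi(\alpha)-\zeta|W)\to2\log(2|G|)$. By Pinsker's inequality,
$\sum_\alpha\rho_{\alpha,\pi(\alpha)}$ is asymptotically independent of $\pi$.
Comparing two permutations that differ by a transposition gives, for
$v,v'\in G$,
\begin{equation}
\rho_{(0,v),(0,v')}+\rho_{(1,v'),(1,v)}
=\rho_{(0,v),(1,v)}+\rho_{(1,v'),(0,v')}+o(1)\label{eq:add}
\end{equation}
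in trace norm.

Since $\sL\to0$, there is a projection $\Pi_W$ on $W$ that asymptotically
accepts the value $01$ of $S_0T_0$ and rejects the value $10$. It does not
depend on the bases chosen for $S_1$ and $T_1$. Let $\{N_v\}$ be a measurement
that distinguishes the states $\rho_{(0,v),(1,v)}$. The effect
$\Pi_W(I-N_v)\Pi_W$ has vanishing expectation on both terms on the right of
(\ref{eq:add}), and hence on the first term on the left. In other words, when
$S_0T_0$ has value $00$ and $\Pi_W$ accepts, $W$ can read $S_1$ in either basis
with vanishing probability of error. By symmetry, when $\Pi_W$ rejects, $W$ can
read $T_1$ in either basis.

The probability that both $\Pi_E$ and $\Pi_F$ accept tends to zero. Indeed, on
this event $E$ can predict a standard-basis measurement of $S_1'$ while $F$
predicts a Fourier-basis measurement. For any pair of predictions and any state
of $S_1'$, the two error probabilities sum to at least $1-|G|^{-1/2}$. The same
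argument with $T_1'$ applies when both reject. Thus, on inputs in which
$S_0T_0$ has value $00$,
\begin{equation}
\|(\Pi_E+\Pi_F-I)V\|\to0.\label{eq:herald}
\end{equation}
Relabeling the bits gives such projections for the other three values of
$S_0T_0$.

\subsection{Passing to the limit}

Let $O\in\{E,F\}$ be the side whose projection accepts, and let $\bar O$ be the
other side. By (\ref{eq:herald}), measuring $\Pi_W$ changes the joint state of
$W$ and the reference systems by $o(1)$. The side $O$ can read $s'$ and hence
decrypt $r$. Continuity of conditional entropy \cite{AF04} therefore gives
\[
\sum_WH(r|(\bar r,r)+s',B_1ZW)=H(r|(\bar r,r)+s',B_1Z\tilde W)+o(1),
\]
where $\tilde W$ consists of the classical label $O$ and the quantum system
$\bar O$. Since $\delta\to0$ and $B_1$ determines $c$, we conclude that
\begin{equation}
I(r;(\bar r,r)+s',B_1Z\tilde W|c)\to0.\label{eq:indep}
\end{equation}

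For $e\in R_1$, define
$\phi_V(e)\equiv\Pi_EV|e_1\rangle_{R_0}|e\rangle_{R_1}|0\rangle_S|0\rangle_T$.
After exchanging the names $E$ and $F$ where necessary, (\ref{eq:herald}) lets
us assume that $\liminf\|\phi_V[\circ]\|^2\geq1/2$.

Apply Pinsker's inequality to (\ref{eq:indep}). Restrict to $O=E$, to the
cipher value zero, and to the value of $Z$ that prepares $e_1$ and sets the
other keys to zero. It follows that the marginals on $B_1F$ of the vectors
\begin{equation}
\sum_{r'}\sqrt{p(r'|c)}\,|r'\rangle_{B_1}\otimes\phi_V(e(r,r'))
\label{eq:rows}
\end{equation}
become equal for all rows $r$ of an array $c$, except that the input to $S_1$
is $-(\bar r,r)$ instead of zero. This exception does not matter. A shift of
$S_1$ is diagonal in the Fourier basis, which $E$ can read after applying
$\Pi_E$. By reading it coherently, $E$ can undo the shift up to an error
$o(1)$, without changing the marginal on $B_1F$.

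Uhlmann's theorem now gives unitaries on $E$ that map the vectors
(\ref{eq:rows}) to one another up to $o(1)$. Because the $|r'\rangle$ are
orthonormal, they do so entry by entry. The same argument with $\delta'$,
together with (\ref{eq:herald}), gives unitaries on $F$ for the columns.

Finally, let $\mathcal H$ be an ultraproduct of the spaces $E\otimes F$. Let
$\mathcal E$ and $\mathcal F$ consist of the operators defined by bounded
sequences on $E$ and on $F$, respectively, and let $\phi$ be the map defined by
the sequence $\phi_V$. These algebras commute, and all the approximate
identities above become exact. This proves Lemma~\ref{lem:rigid}.

\end{document}
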